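# Campaign Splitting and the Limits of Incentive Compatibility in Auto-bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who bids through an auto-bidder can misreport its budget or its target cost-per-acquisition (tCPA). It can also split its queries among several campaigns. Alimohammadi, Mehta and Perlroth showed that first and second price auctions reward misreporting, and noted that enforced uniform bidding, their remedy, may reward splitting. We ask whether any per-query auction removes these incentives in their complete-information, continuous-query model.

Our main result is an impossibility theorem for splitting. Take any symmetric auction with voluntary participation that has pure equilibria when run once and that raises revenue. It need not be truthful, continuous or scale-invariant. Suppose that splitting never helps in any market of budget and tCPA advertisers. Then, for almost all values, a bidder facing $k-1$ equal rivals wins with probability at most $1/k$, however weak they are. If the auction always allocates, its equilibrium allocation is a uniform lottery for almost all values.

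Misreporting, in contrast, can be eliminated. We give an $\varepsilon$-perturbation of the second price auction that is exactly auto-bidding incentive compatible, with no restriction on how auto-bidders bid. When every query interests at least two advertisers, it obtains a $(1-\varepsilon)^2$ fraction of the first-best welfare and revenue in the tCPA setting, and of the optimal Nash welfare in the budget setting.

## 1 Introduction

In an auto-bidding market, each advertiser hands a constraint to a software agent, and the agents compete in a separate auction for each query. The arrangement is meant to relieve the advertiser of strategy. It does so only if the advertiser can do no better than to run one campaign with its true constraint.

Alimohammadi, Mehta and Perlroth [4] formalized one half of this requirement. An auction is *auto-bidding incentive compatible* (AIC) if no advertiser gains by reporting a false constraint, once all auto-bidders have returned to equilibrium. They showed that the first price auction (FPA) and the second price auction (SPA) are not AIC, and that FPA becomes AIC if auto-bidders must bid a constant multiple of value. They also cautioned that such bids are suboptimal, so an advertiser may prefer to run several campaigns with different constraints.

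Two questions follow. Does some auction remove the incentive to split, if auto-bidders bid optimally? And can the incentives and efficiency of uniform-bidding FPA be obtained without dictating bids?

There is reason to hope for a positive answer to the first question. Against fixed rival bids, an optimal auto-bidder can imitate any collection of campaigns. Splitting can therefore help only through the reaction of rivals, and the designer can choose among all allocation and payment rules to neutralize that reaction.

### 1.1 Main Results

Call an auction *split-proof* if no advertiser gains by dividing its queries among campaigns with constraints of its choice.

**Splitting cannot be prevented (Theorem 4.2).** We assume symmetry, voluntary participation, existence of pure equilibria in a single run of the auction, and nonzero revenue. If such an auction is split-proof in all markets of budget and tCPA advertisers, then for almost all values a strong bidder facing $k-1$ equal rivals gets at most a $1/k$ share. If it always allocates, it is a uniform lottery for almost all values. The theorem covers randomized and non-truthful auctions, with or without reserve prices, and the bound $1/k$ is attained.

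**Misreporting can be prevented (Theorems 5.2 and 5.3).** The *coupon auction* runs SPA with probability $1-\varepsilon$. Otherwise it gives a random bidder a discount that is usable only if its bid is high enough. The auction sees only bids. In every market it has unique equilibrium values and payments, and it is AIC.

Suppose that each query has at least two participants. With tCPA constraints, welfare and revenue are then within a factor $(1-\varepsilon)^2$ of the first best. With budgets, the same holds for Nash welfare. In arbitrary markets, including those where advertisers have both constraints, the price of anarchy is at most $2+O(\varepsilon)$.

The near-optimal bounds use the assumption of [4] that auto-bidders know the market. Theorem 5.7 shows how the tCPA welfare bound weakens when they know less. Proposition 5.8 shows that near-optimal welfare forces large gains from splitting in any auction.

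| Per-query auction | AIC | Split-proof |
|---|---|---|
| FPA, SPA | No [4] | No |
| Coupon auction | Yes | No |
| Any revenue-raising auction under Assumption 4.1 that exceeds the $1/k$ bound | Depends on the auction | No |
| A $1/k$ share offered to each bidder at a fixed price | Yes | Yes |

*Table 1: Main results.*

### 1.2 Related Work

The closest work is [4]. Besides the results above, it states an impossibility theorem for AIC within a class of truthful auctions, which we do not use. Liaw and Zhu [15] relax AIC by comparing worst equilibria with worst, or best with best, and show that SPA meets these relaxations under non-uniform bidding. Li and Tang [13] document manipulations of second price markets. Feng, Lucier and Slivkins [11] bound the welfare loss from strategic constraints.

The main positive results rest on uniform bidding or on values known to the platform. Conitzer et al. [8] study first-price pacing equilibria, and Afiouni and Kroer [2] extend that theory to abstract mechanisms. Deng et al. [10] observe that uniform-bidding FPA is efficient for tCPA advertisers. Liu, Shen and Wang [16] show that, with public values, market clearing is incentive compatible for joint budget and return constraints and earns half of the first-best revenue. The coupon auction needs neither uniform bidding nor public values.

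With unrestricted bids, SPA and FPA have price of anarchy 2 for tCPA advertisers [3, 14]. Matching lower bounds hold for broad classes of randomized auctions with many bidders [14, 17]. These do not conflict with Theorem 5.3. The bound in [17] concerns truthful auctions, and the bound in [14] concerns approximate equilibria of auctions whose prices are non-decreasing in all bids. Balseiro et al. [5] obtain a ratio $2-\theta$ when the *auctioneer* has a $\theta$-accurate value signal. In Theorem 5.7 only a rival needs the signal.

Deng et al. [9] study how one advertiser should set constraints across channels when prices do not react. Gains from price manipulation are known for particular mechanisms, such as Fisher markets [6]. We know of no earlier impossibility theorem for splitting over a general class of auctions.

Several ideas below have classical antecedents. Our impossibility proof resembles the argument of Satterthwaite and Sonnenschein [18] that strategy-proofness limits mutual influence. Rewarding a loser for raising the price is the idea of premium auctions [12]. Using a rare lottery to select an equilibrium comes from virtual implementation [1]. Chen and Micali [7] turn bidders' knowledge of one another into revenue. The new difficulty for the coupon auction is to make each advertiser's value exactly monotone in its report when constraints link all the queries.

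## 2 Warm Up: Splitting Pays in First and Second Price Auctions

Consider two groups of queries, each of unit mass. Advertiser 1 has budget 5 and value 1 everywhere. A rival with budget 1 values only the first group, and a rival with budget 4 values only the second.

In both FPA and SPA there is an equilibrium in which everyone bids 5. Ties give advertiser 1 the shares $4/5$ and $1/5$. All budgets are spent, and advertiser 1 obtains value 1.

Now let advertiser 1 run one campaign per group, with budgets 2 and 3. There is an equilibrium with prices 3 and 7, in which it obtains
$$\tfrac23+\tfrac37=\tfrac{23}{21}>1.$$

The original auto-bidder did best-respond. It ignored the fact that buying less in the first group causes the rival there to bid less. Section 4 shows that such an effect is present in every symmetric auction that meets our assumptions and gives a strong bidder more than an equal share.

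## 3 Model

We use the continuous-query model of [4]. A market has finitely many advertisers and a set of queries $Q=[0,1]$. Advertiser $a$ has an integrable value function $v_a\ge0$ with $\int v_a>0$. Our constructions use other finite total masses, which can be rescaled to 1.

The *participants* of query $q$ are the advertisers with $v_a(q)>0$. A query is *contested* if it has at least two participants. A market is contested if almost every query is.

For each number $k$ of participants, an auction maps $k$ nonnegative bids to winning probabilities $x_i$, with $\sum_i x_i\le1$, and expected payments $p_i\ge0$. It may allow several outcomes at a bid vector. As in [4, 8], the tie-breaking rule that selects among them may depend on the query and is part of the equilibrium. All functions are measurable. We write
$$V_a=\int x_a(q)v_a(q)\,dq,\qquad P_a=\int p_a(q)\,dq .$$

### Auto-bidder agent

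Advertiser $a$ reports a pair $(B_a,T_a)\in(0,\infty]^2$, not both infinite. An infinite entry means that the constraint is absent. Taking the other bids as fixed, the auto-bidder chooses any bid function that solves
$$\max V_a\quad\text{subject to}\quad P_a\le B_a,\quad P_a\le T_aV_a. \tag{1}$$
An *equilibrium* consists of bids and a tie-breaking rule under which every auto-bidder solves (1).

### Advertisers

An advertiser's payoff is $V_a$ if its true constraints hold, and $-\infty$ otherwise. A *budget advertiser* has $T_a=\infty$, and a *tCPA advertiser* has $B_a=\infty$.

Liquid welfare is $\mathrm{LW}=\sum_a\min(B_a,T_aV_a)$. Its supremum over all allocations, $\mathrm{OPT}$, also bounds the revenue of every outcome that respects the constraints.

### Game, Equilibrium and Incentive Compatibility

**Definition 3.1 (AIC [4]).** An auction is AIC if, in every market and for all reports of the others, an advertiser's payoff in any equilibrium after a truthful report is at least its payoff in any equilibrium after any report.

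To *split*, an advertiser partitions its queries into finitely many campaigns. Each campaign has its own constraints and its own auto-bidder, so the advertiser still places one bid per query. Its payoff is computed from its total value and total payment.

**Definition 3.2 (Split-proofness).** An auction is split-proof if the comparison in Definition 3.1 also holds against every split.

A *one-shot equilibrium* at $w\in(0,\infty)^k$ is a bid vector, together with a tie-breaking rule, at which each bidder $i$ maximizes $w_ix_i-p_i$. Such equilibria can be assembled into equilibria of a market.

**Lemma 3.3.** Let $\mu_a>0$ for all $a$. Suppose that on almost every query the bids form a one-shot equilibrium at the values $\mu_av_a(q)$. Suppose also that each $a$ satisfies its constraints, and that either $P_a=B_a$, or $P_a=T_aV_a$ with $T_a<\mu_a$. Then the bids form an equilibrium.

*Proof.* Any deviation of $a$ satisfies $P_a'-P_a\ge\mu_a(V_a'-V_a)$. If $V_a'>V_a$, this violates the tight constraint. ∎

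We call $\mu_a$ the *multiplier* of $a$. Bids need not be proportional to values.

## 4 Symmetric Auctions

**Assumption 4.1.**

1. *Symmetry:* relabeling the bidders relabels the allowed outcomes.
2. *Voluntary participation:* a zero bid pays nothing.
3. *Existence:* a one-shot equilibrium exists at every $w$, and can be selected measurably.

FPA satisfies this assumption. So does every symmetric truthful auction with Myerson payments.

Fix any measurable selection that treats bidders symmetrically. Where values repeat, we average over relabelings, which the continuous model permits by dividing queries into equal parts. Let $X_i(w)$ and $\Pi_i(w)$ be the resulting allocation and payment. Voluntary participation gives $0\le\Pi_i(w)\le w_iX_i(w)$.

The auction *raises revenue* if, for some $w$, we have $\sum_i\Pi_i(tw)>0$ for a set of $t>0$ of positive measure.

**Theorem 4.2.** Suppose that an auction satisfies Assumption 4.1 and raises revenue. Suppose that it is split-proof in all markets made up of budget advertisers and tCPA advertisers. Then, for every number $k$ of participants:

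- **(a)** For all $z,r>0$, we have $X_1(tz,tr,\dots,tr)\le 1/k$ for almost every $t>0$.
- **(b)** If the auction always allocates, then for all $w$ and $i$, we have $X_i(tw)=1/k$ for almost every $t>0$.

The bound is attained by offering each participant a $1/k$ share at a fixed price. Each advertiser's outcome then depends only on its own bids, which its truthful auto-bidder already optimizes.

For the class of auctions studied in [4], the revenue hypothesis can be dropped.

**Corollary 4.3.** If a truthful, symmetric, scale-invariant auction with Myerson payments always allocates and is split-proof, then it allocates uniformly at every positive bid vector.

### 4.1 Proof of Theorem 4.2

The proof has four steps. Step 1 builds markets whose outcomes vary smoothly when all multipliers are scaled together. Step 2 computes the effect of a small split, including the reaction of rivals. Step 3 shows that split-proofness imposes one linear inequality on all such effects. Step 4 deduces that either a bidder cannot affect its rivals, or their overall strength cannot affect it.

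#### Step 1: Smoothing the Market

Let $\log S$ be normal with mean 0 and a fixed positive variance. A *block* of type $w$ and size $m$ is a set of queries with value profiles $sw$, where $s$ has the finite measure $m\,s^{-1}\Pr[S\in ds]$. Define
$$\bar X_i(w)=\mathbb E[X_i(Sw)],\qquad \bar\Pi_i(w)=\mathbb E[\Pi_i(Sw)/S].$$
Suppose that the participants have multipliers $\mu$ and play the selected one-shot equilibria. Then the bidder in role $i$ obtains value $mw_i\bar X_i(\mu w)$ and pays $m\bar\Pi_i(\mu w)$, where $\mu w$ is the coordinatewise product.

These functions are symmetric and satisfy $0\le\bar\Pi_i\le w_i\bar X_i$. As functions of $\log t$, both $\bar X_i(tw)$ and $\bar\Pi_i(tw)/(tw_i)$ are Gaussian convolutions of functions with values in $[0,1]$. Hence they are smooth, with derivatives bounded independently of $w$. Each is either positive for all $t$ or zero for all $t$.

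As the variance tends to zero, $\bar X_i(tw)\to X_i(tw)$ for almost every $t$. It therefore suffices to prove (a) and (b) for $\bar X$, at every profile.

#### Step 2: The Effect of a Small Split

Fix an advertiser $a$, which takes role 1 whenever it participates. For a type $w=(z,\mathbf r)$, put
$$x(w)=\bar X_1(w),\quad p(w)=\bar\Pi_1(w),\quad e(w)=\sum_{i\ge2}\bar\Pi_i(w),\quad y(w)=\sum_{i\ge2}w_i\bar X_i(w).$$
Thus $e$ and $y$ are the rivals' expenditure and value.

A *move* is a change from $(z,\mathbf r)$ to $(z',\mathbf r)$, and $\Delta f$ denotes the resulting change in a function $f$. For a move and for a type $u$, define
$$M=(z\,\Delta x,\ \Delta p),\qquad R(u)=\frac{d}{d\lambda}\Big(u_1x(\lambda u),\ p(\lambda u)\Big)\Big|_{\lambda=1}.$$
Both vectors record a change in the value and payment of $a$. The first comes from changing its own multiplier, and the second from scaling all multipliers.

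**Crowds.** A *crowd* is a set of rivals large enough to fill the roles in the blocks at hand. We divide each block equally among all assignments of distinct crowd members to the roles not held by $a$. When the members use a common multiplier, they have equal values and equal payments. They can therefore be given identical constraints, which are tight simultaneously.

**Anchors.** Choose $w^\circ$ on whose ray the auction raises revenue, and let
$$E(t)=\sum_i\bar\Pi_i(tw^\circ),\qquad Y(t)=\sum_iw_i^\circ\bar X_i(tw^\circ).$$
Then $0<E(t)\le tY(t)$, and $Y$ is bounded. So $E$ and $E/Y$ are positive and tend to zero as $t\to0$. Each therefore has a nonzero derivative somewhere.

Rescaling $w^\circ$ gives two kinds of *anchor*, each a block in which only the crowd participates. In both, when the crowd's multiplier is $\lambda$,
$$D:=\frac{d}{d\lambda}\big(\text{crowd payment}-\tau\cdot\text{crowd value}\big)\Big|_{\lambda=1}\ne0. \tag{2}$$
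For a *budget anchor*, $\tau=0$. For a *tCPA anchor*, $\tau\in(0,1]$ is the crowd's payment divided by its value at $\lambda=1$.

Call the auction *fully extracting* if $\bar\Pi_i(w)=w_i\bar X_i(w)$ for all $i$ and $w$. In that case we use only budget anchors. Otherwise, we add to the tCPA anchor a small block on which this equality fails. This makes $\tau<1$ and preserves (2).

**Segments.** A *segment* consists of advertiser $a$, a crowd, and the following queries:

- an anchor;
- a background block of type $u$ and size $\delta$;
- a marginal block of type $(z,\mathbf r)$ and size $m$, where $m\to0$.

From now on, compute $D$ and $\tau$ over the anchor and the background together. We take $\delta$ to be zero, or positive and small enough that $D\ne0$ still holds and, for a tCPA anchor, $0<\tau<1$. These constants do not depend on the move.

*Before the split*, all multipliers are 1. Give the crowd members budgets or targets, according to the kind of anchor, that are tight at this profile. Let $\tau_m$ be their target in the tCPA case and 0 in the budget case. Then $\tau_m$ is smooth in $m$ and $\tau_0=\tau$.

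*After the split*, the crowd has multiplier $\lambda$. Advertiser $a$ runs two campaigns, with multiplier $\lambda$ on the background and $\lambda z'/z$ on the marginal block. To keep their budgets positive, add to each campaign a block of size $m^2$ on which $a$ pays a positive amount after the split. Such blocks exist because the auction raises revenue, and they affect no first-order term.

Let $H(\lambda,m)$ be the change, from before to after the split, in
$$\text{crowd payment}-\tau_m\cdot\text{crowd value}.$$
The crowd's constraints remain tight exactly when $H=0$. Varying $\lambda$ moves each block along a ray, so $H$ is smooth by Step 1. Moreover,
$$H(1,0)=0,\qquad \partial_\lambda H(1,0)=D,\qquad \partial_mH(1,0)=\Delta e-\tau\Delta y.$$
The implicit function theorem gives a solution
$$\lambda=1-m\,(\Delta e-\tau\Delta y)/D+o(m).$$
For small $m$ we have $\tau_m<\lambda$. The value and payment of $a$ change by $m(G,C)+o(m)$, where
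$$(G,C)=M-\frac{\delta}{D}\,(\Delta e-\tau\Delta y)\,R(u). \tag{3}$$
Call each such vector a *direction*. Taking $\delta=0$ shows that $M$ itself is a direction.

**Claim 4.4.** No positive combination of two directions has $G>0>C$.

*Proof.* Suppose that the weights $\alpha_1,\alpha_2$ give such a combination. Form a market from the two segments, with disjoint crowds and marginal sizes $\alpha_1m$ and $\alpha_2m$. For small $m$, the split raises the value of $a$ and lowers its payment.

Let the true budget of $a$ be its payment before the split. Give each of its four campaigns a budget equal to its payment after the split. By Lemma 3.3, both profiles are equilibria. This contradicts split-proofness. ∎

#### Step 3: A Common Linear Inequality

If $\Delta x=0$ for every move, then $\bar X_i$ does not depend on $w_i$. We return to this case at the end. Until then, assume that some move has $\Delta x\neq0$. That move and its reverse give directions with $G>0$ and with $G<0$.

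Take directions with $G_1>0>G_2$. We must have $C_1/G_1\ge C_2/G_2$. Otherwise, the weights $1/G_1$ and $1/|G_2|$ give $G=0>C$, and slightly increasing the first weight contradicts Claim 4.4. Likewise, a direction with $G=0$ has $C\ge0$. Hence there is a real number $\nu$ such that
$$\ell(G,C):=C-\nu G\ge0\quad\text{for every direction.} \tag{4}$$

In particular, $\Delta p\ge\nu z\Delta x$ for every move. If $\nu=0$, then $p(z,\mathbf r)$ is independent of $z$. Since $p\le z$, it would vanish identically, although the auction raises revenue. So $\nu\ne0$.

Write $M^-$ for the vector of the reverse move. Then
$$\ell(M)+\ell(M^-)=\nu(z'-z)\Delta x. \tag{5}$$
By (4), $\nu x(z,\mathbf r)$ is non-decreasing in $z$.

#### Step 4: Rivals' Strength Is Irrelevant

We show that
$$x(z,t\mathbf r)\text{ does not depend on }t>0. \tag{6}$$

**Case 1: $\ell(R(u))\ne0$ for some $u$.** Fix this $u$, an anchor and an admissible $\delta>0$, and put $f=e-\tau y$. By (3) and (4), there is a constant $c\ne0$ such that every move satisfies
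$$\ell(M)+c\,\Delta f\ge0,\qquad \ell(M^-)-c\,\Delta f\ge0.$$
Since $\ell(M)$ and $\ell(M^-)$ are nonnegative, (5) gives $|c\,\Delta f|\le\nu(z'-z)\Delta x$. Divide the move into $N$ equal steps and add the resulting inequalities. The right side telescopes, so
$$|c\,\Delta f|\le\nu(z'-z)\Delta x/N.$$
Letting $N\to\infty$ gives $\Delta f=0$.

The budget anchor thus gives $\Delta e=0$. If the auction is fully extracting, then $y=e$. Otherwise, the tCPA anchor gives $\Delta e-\tau\Delta y=0$ with $\tau>0$. In either event, $\Delta y=0$ for every move. By symmetry, $\sum_{j\ne i}w_j\bar X_j(w)$ is independent of $w_i$ for each $i$.

Fix $w$. For $J\subseteq[k]$, let $w^J$ agree with $w$ on $J$ and equal a small $\zeta>0$ elsewhere. Put $F(J)=\sum_jw^J_j\bar X_j(w^J)$. For $i\in J$, the independence just proved gives
$$F(J)-F(J\setminus i)=w_i\bar X_i(w^J)+O(\zeta). \tag{7}$$
Summing over $i\in J$ yields
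$$(|J|-1)F(J)=\sum_{i\in J}F(J\setminus i)+O(\zeta).$$
By induction on $|J|$, we get $F(J)=\sum_{i\in J}F(\{i\})+O(\zeta)$. Now (7) with $J=[k]$ shows that $w_i\bar X_i(w)=F(\{i\})+O(\zeta)$.

The quantity $F(\{i\})$ depends only on $w_i$ and $\zeta$. Letting $\zeta\to0$, we conclude that $\bar X_i(w)$ depends only on $w_i$. This implies (6).

**Case 2: $\ell(R(u))=0$ for all $u$.** Put $U(z,\mathbf r)=\nu z\,x(z,\mathbf r)-p(z,\mathbf r)$. By (4),
$$U(z,\mathbf r)=\max_{z'>0}\big[\nu z\,x(z',\mathbf r)-p(z',\mathbf r)\big].$$
So $U(\cdot,\mathbf r)$ is convex, with subgradient $\nu x(z,\mathbf r)$ at $z$. Also,
$$U(z,t\mathbf r)\ge\nu z\,x(tz,t\mathbf r)-p(tz,t\mathbf r)=U(z,\mathbf r)+O\big((t-1)^2\big).$$
The linear term vanishes because $\ell(R(z,\mathbf r))=0$. By Step 1, the error is uniform in $\mathbf r$ for fixed $z$.

Apply this bound $N$ times with factor $t^{1/N}$, and let $N\to\infty$. This gives $U(z,t\mathbf r)\ge U(z,\mathbf r)$ for all $t>0$. Using $1/t$ gives equality.

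It follows that $\nu x(z,t\mathbf r)$ is a subgradient of $U(\cdot,\mathbf r)$ at $z$ for every $t$. The selection $z\mapsto\nu x(z,z\mathbf r)$ is continuous by Step 1. A convex function with a continuous selection of subgradients is differentiable, so its subgradients are unique. This proves (6).

**Conclusion.** Under (6), we have $x(z,r,\dots,r)=x(z,z,\dots,z)$. In the case set aside in Step 3, we have $x(z,r,\dots,r)=x(r,r,\dots,r)$. Both are at most $1/k$ by symmetry. This proves (a).

Now suppose that the auction always allocates. Under (6), each function $\nu\bar X_i(tw)=\nu\bar X_i(tw_i,w_{-i})$ is non-decreasing in $t$. Their sum is constant, so each is constant. Thus, in all cases, $\bar X_i(w)=g(w_{-i})$ for a symmetric function $g$ with $\sum_ig(w_{-i})=1$.

We show that $g=1/k$ by induction on the number $j\le k-1$ of its arguments that differ from 1. Append a 1 to these arguments and use $\sum_ig(w_{-i})=1$. By induction, $j$ of the terms equal $1/k$. The other $k-j$ terms all equal the value in question, which is therefore $1/k$. This proves (b). ∎

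*Proof of Corollary 4.3.* Select truthful bidding. If the auction raises revenue, apply (b) and scale invariance. Otherwise, payments vanish at all positive bids, since they scale linearly along rays. Truthfulness then makes each allocation independent of the bidder's own positive bid, and the final induction above applies. ∎

**Remark 4.5.** For an AIC auction, the gain in Claim 4.4 does not depend on equilibrium selection. AIC forces equilibrium values to be unique, also when campaigns are viewed as separate advertisers. The four campaign budgets sum to less than the true budget. So the split is profitable in every equilibrium.

## 5 The Coupon Auction

We now show that the obstruction disappears when each advertiser runs a single campaign. Fix $0<\varepsilon\le1/4$, and let $M_a$ denote the highest bid among the rivals of $a$.

**Definition 5.1 (Coupon auction).** A lone participant wins for free. With two or more participants, the auction proceeds as follows.

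1. With probability $\varepsilon$, a uniformly random participant $c$ receives a coupon $d$, drawn uniformly from $(0,1)$.
2. If there is a coupon and $b_c\ge(1-d)M_c$, then $c$ wins and pays $(1-d/\varepsilon)^+M_c$.
3. Otherwise there is a *regular sale* to a highest bidder $a$. It pays $M_a$ if there is no coupon, and $\max\{M_a,\,b_c/(1-d)\}$ if there is one. Ties are broken independently of the coupon.

The auction is symmetric and scale-invariant, and it always allocates. Only the winner pays, and never more than its bid. A coupon lowers the price much more than it lowers the bid needed to win. Losers therefore bid just below the winner, which brings the second price close to the first.

**Theorem 5.2.** In every market and for all reports, the coupon auction has an equilibrium. All equilibria give each advertiser the same value and payment. The auction is AIC.

**Theorem 5.3.** Under truthful reports, every equilibrium of the coupon auction has the following properties.

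- **(a)** In a contested market of tCPA advertisers, revenue equals $\mathrm{LW}$, and $\mathrm{LW}\ge(1-\varepsilon)^2\,\mathrm{OPT}$.
- **(b)** In a contested market of budget advertisers, all budgets are spent. The Nash welfare $\prod_aV_a^{B_a/\sum_jB_j}$ is at least $(1-\varepsilon)^2$ times its optimum.
- **(c)** In every market, $\mathrm{OPT}\le\big(1+(1-\varepsilon)^{-2}\big)\mathrm{LW}$.

### 5.1 Proof of Theorem 5.2

We first find best responses, then reduce equilibria to multipliers, and finally compare two equilibria.

An advertiser whose contested queries have measure zero gets all its queries for free and affects nobody. We omit such advertisers from this subsection.

#### Step 1: Optimal Best Response

**Claim 5.4.** Fix rival bids with maximum $M>0$, and let $w>0$. Under any tie-breaking rule, the unique bid that maximizes $wx_a-p_a$ is
$$\beta(w,M)=\max\{w,\ (1-\varepsilon)M+\varepsilon w\}.$$

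*Proof.* For each draw of the coupon, $a$ wins above a threshold $h$ and loses below it. The threshold is

- $M$, if there is no coupon;
- $(1-d)M$, if $a$ holds the coupon;
- $\max\{M,\,b_c/(1-d)\}$, if a rival $c$ holds it.

The price of winning is $h$ when $h\ge M$, and $(M-(M-h)/\varepsilon)^+$ when $h<M$. This price is below $w$ when $h<\beta$ and above $w$ when $h>\beta$. Hence $\beta$ is optimal for every draw.

The threshold falls in every open subinterval of $(0,\infty)$ with positive probability. So every other bid is strictly worse. ∎

#### Step 2: Equilibrium Characterization

Given positive multipliers, write $w_a=\mu_av_a(q)$ and $W=\max_aw_a$.

**Lemma 5.5.** Bids and a tie-breaking rule form an equilibrium if and only if there are positive multipliers such that
$$b_a=(1-\varepsilon)W+\varepsilon w_a \tag{8}$$
for all participants of almost every contested query, and $P_a=\min(B_a,T_aV_a)$ for all $a$.

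*Proof.* Consider an equilibrium. On a contested query, a participant who bids zero can win more often at no cost. It can bid $(1-\varepsilon)M_a$ if $M_a>0$, and any positive amount otherwise. So all bids on contested queries are positive almost everywhere.

Fix $a$. By Lyapunov's convexity theorem, the set of finite pairs $(V_a,P_a)$ that it can attain is convex. Bidding $\beta(sv_a,M_a)$ gives $V_a>0$ and $P_a\le sV_a$, which is strictly feasible for small $s>0$. So (1) has Lagrange multipliers that satisfy complementary slackness.

They cannot all vanish, because higher bids strictly increase $V_a$. Hence some constraint is tight, and the bids maximize $\mu_aV_a-P_a$ for some $\mu_a\in(0,\infty)$. By Claim 5.4, $b_a=\beta(w_a,M_a)$ on almost every contested query in which $a$ participates.

On such a query, the highest bid $\bar b$ is at least $W$. It also satisfies $\bar b\le\max\{W,(1-\varepsilon)\bar b+\varepsilon W\}$. Thus $\bar b=W$, and (8) follows.

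Conversely, the bids (8) satisfy $b_a=\beta(w_a,M_a)$. Every price is at most $w_a$ and some wins are free, so $P_a<\mu_aV_a$. A tight target therefore satisfies $T_a<\mu_a$, and Lemma 3.3 applies. ∎

We next compute the outcome of (8) on a query with $k\ge2$ participants. For each participant put
$$\eta=\varepsilon/k,\quad z_a=w_a/W,\quad u_a=1-\varepsilon+\varepsilon z_a,\quad m_a=\max_{j\ne a}u_j,\quad \xi_a=\eta\varepsilon z_a .$$
Advertiser $a$ wins with a coupon with probability $\eta u_a$. Its expected payment for these wins is
$$\eta M_a\int_{\varepsilon(1-z_a)}^{\varepsilon}(1-s/\varepsilon)\,ds=w_a\xi_am_a/2.$$

A regular sale has probability $r=1-\eta\sum_ju_j$. The tie-breaking rule divides $r$ into amounts $r_a$, supported on the bidders with $z_a=1$.

Let $\vartheta_a$ be the threshold of $a$ divided by $W$, with $\vartheta_a=\infty$ when $a$ holds the coupon. Put $\sigma_a=\mathbb E[(1-\vartheta_a)^+]$. This is zero unless $a$ is the unique highest bidder. Then
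$$x_a=\eta(1-\varepsilon)+\xi_a+r_a,\qquad \pi_a:=\frac{p_a}{w_a}=\frac{\xi_am_a}{2}+r_a-\sigma_a. \tag{9}$$
Appendix A derives the existence of an equilibrium from (9).

#### Step 3: Comparing Two Equilibria

**Lemma 5.6.** Consider two profiles of the form (8), with multipliers $\mu,\mu'$ and arbitrary tie-breaking. Let $t>1$, and suppose that $\mu_j/t\le\mu_j'\le t\mu_j$ for all $j$. If $I=\{j:\mu_j'=t\mu_j\}$ is nonempty, then some $a\in I$ has
$$V_a'\ge V_a,\qquad P_a'>P_a,\qquad P_a'/V_a'>P_a/V_a.$$

*Proof.* **Choice of $a$.** On every contested query,
$$\sum_{j\in I}w_j(r_j'-r_j)\ge0.$$
This is clear if no member of $I$ is a highest bidder under $\mu$. Otherwise $W'=tW$, so every $z_j$ weakly falls and $r'\ge r$. In addition, each highest bidder under $\mu'$ lies in $I$ and has $w_j=W$. The sum is then at least $W(r'-r)\ge0$.

Integrating, we find $a\in I$ with $K:=\int v_a(r_a'-r_a)\ge0$. We drop the subscript $a$.

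**One query.** Let $\kappa=t^{-2\varepsilon}$. Every participant has $z_j'\ge z_j/t^2$, so
$$u_j'\ge1-\varepsilon+\varepsilon z_j/t^2\ge u_j\,(1-\varepsilon+\varepsilon/t^2)\ge\kappa u_j.$$
The last step is the weighted AM–GM inequality. Hence $m'\ge\kappa m$ and $\vartheta'\ge\kappa\vartheta$.

We claim that $r_a'-\sigma'\ge\kappa(r_a'-\sigma)$. If $a$ is not the unique highest bidder under $\mu'$, this holds because $\sigma'=0$. Otherwise,
$$r_a'-\sigma'=\mathbb E[\vartheta';\,\vartheta'<1]\ge\kappa\,\mathbb E[\vartheta;\,\vartheta'<1]\ge\kappa(r_a'-\sigma).$$

Since $a\in I$, we have $\xi\le\xi'\le t^2\xi$. If $\xi'>\xi$, then $z<1$ and so $m=1$. Combining these facts with (9),
$$\pi'\ge\kappa\Big(\pi+\frac{\xi'-\xi}{2}+r_a'-r_a\Big). \tag{10}$$
Equation (9) also gives $x-\pi\ge\xi/2$.

**All queries.** Put $N=P/\mu$, $N'=P'/\mu'$ and $L=\int v(\xi'-\xi)$. Uncontested queries have $x=1$ and $\pi=0$ in both profiles. Integrating against $v$ gives $0<N<V$ and
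$$V'=V+L+K,\qquad N'\ge\kappa(N+L/2+K),\qquad 0\le L\le2(t^2-1)(V-N).$$
Thus $V'\ge V$ and $P'\ge t\kappa P>P$. Since $K\ge0$, we also have $N'/V'\ge\kappa\,(N+L/2)/(V+L)$. It remains to prove
$$\frac{N+L/2}{V+L}\ge t^{-2/5}\,\frac NV, \tag{11}$$
because then $P'/V'\ge t^{3/5-2\varepsilon}P/V\ge t^{1/10}P/V$.

If $N/V\le1/2$, the left side of (11) is at least $N/V$. Otherwise it decreases in $L$, so we may set $L$ to its upper bound. Let
$$\Phi(s)=\frac{1+s}{1+2s},\qquad s_0=\frac{V-N}{2N-V}.$$
Then $N/V=\Phi(s_0)$, and the left side of (11) equals $\Phi(t^2s_0)$. Finally,
$$-\frac{d\log\Phi}{d\log s}=\frac{s}{(1+s)(1+2s)}\le\frac15,$$
since $1-2s+2s^2>0$. This proves (11). ∎

*Proof of Theorem 5.2.* Take an equilibrium after some report by $a$. We may assume that it respects the true constraints of $a$, since otherwise the payoff is $-\infty$. It then remains an equilibrium when that report is replaced by its coordinatewise minimum with the truth.

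So consider two equilibria, unprimed and primed. The primed constraints of $a$ are weakly looser, and all other reports agree. We must show $V_a'\ge V_a$. Let
$$t=\max_j\max\{\mu_j'/\mu_j,\ \mu_j/\mu_j'\}.$$

Suppose that $t>1$. If $\mu_j=t\mu_j'$ for some $j$, apply Lemma 5.6 with the profiles exchanged. Some advertiser then has a strictly larger payment and a strictly larger ratio $P/V$ in the unprimed profile. One of its primed constraints is tight, and its unprimed constraints are no looser. This is a contradiction.

Hence $\mu_j'=t\mu_j$ for some $j$. Lemma 5.6 gives an advertiser whose value weakly rises and whose primed outcome violates its unprimed constraints. Its report must have changed. So it is $a$, and $V_a'\ge V_a$.

Suppose that $t=1$. Only the tie-breaking differs, so (9) gives
$$P_j'-P_j=\mu_j(V_j'-V_j),\qquad\sum_j\mu_j(V_j'-V_j)=0.$$
An advertiser with an unchanged report cannot have $V_j'>V_j$, since this would violate its tight constraint. Hence $V_a'\ge V_a$.

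If no report changes, the same argument gives $t=1$, $V'=V$ and $P'=P$. ∎

### 5.2 Welfare and Revenue

*Proof of Theorem 5.3.* On a contested query, every bid is at least $(1-\varepsilon)W$, and SPA is run with probability $1-\varepsilon$. Therefore
$$\mathrm{LW}\ge\sum_aP_a\ge(1-\varepsilon)^2\int_{\text{contested}}W. \tag{12}$$

(a) All targets are tight, so revenue equals LW and $\mu_a>T_a$. Thus $\int W\ge\int\max_aT_av_a=\mathrm{OPT}$.

(b) All budgets are tight, and $B_a/V_a<\mu_a$. For any allocation with values $V_a^*$,
$$\sum_aB_a\frac{V_a^*}{V_a}\le\sum_a\mu_aV_a^*\le\int W\le(1-\varepsilon)^{-2}\sum_aB_a.$$
The weighted AM–GM inequality gives the claim.

(c) Fix an allocation $x^*$. An advertiser with a tight budget, or with no contested queries, already makes its largest possible contribution to LW. Every other advertiser has $T_a<\mu_a$ and wins all its uncontested queries. Its contribution under $x^*$ therefore exceeds its equilibrium contribution by at most $\int_{\text{contested}}x_a^*W$. Sum over advertisers and apply (12). ∎

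### 5.3 Imperfect Information and the Cost of Efficiency

Suppose now that auto-bidder $a$ observes only a $\sigma$-algebra $\mathcal F_a$ on $Q$, which determines $v_a$. Its bids and deviations must be $\mathcal F_a$-measurable. Let $v^*(q)=\max_aT_av_a(q)$, and let $a^*(q)$ be a maximizer.

**Theorem 5.7.** Consider a contested market of truthfully reporting tCPA advertisers, and let $\theta\in[0,1]$. Suppose that each $a$ has an $\mathcal F_a$-measurable estimate $\hat v_a\le v^*$. Suppose that on each query some participant other than $a^*$ has $\hat v_a\ge\theta v^*$. Then every equilibrium of the coupon auction satisfies
$$\mathrm{LW}\ge\frac{(1-\varepsilon)^2}{2-\theta}\,\mathrm{OPT}.$$

We do not claim existence or AIC under imperfect information.

Theorem 4.2 applies to the coupon auction, so it is not split-proof. That theorem does not bound the size of the gain. For nearly efficient auctions, the gain must be large.

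**Proposition 5.8.** Let $0<\gamma\le1/16$. Suppose that an auction has an equilibrium in every contested tCPA market, and that all such equilibria satisfy $\mathrm{LW}\ge(1-\gamma)\mathrm{OPT}$. Then in some market an advertiser can multiply its payoff by at least $1/(32\sqrt\gamma)$ by running two campaigns.

Both proofs are in Appendix B.

## Appendix A: Existence of Equilibrium in the Coupon Auction

Let there be $n$ advertisers, and restrict $\mu$ to a box $[\underline\mu,\overline\mu]^n$ with $\underline\mu>0$. Let $\Gamma(\mu)$ be the set of vectors $(V,P)$ generated by (8) under all tie-breaking rules. By (9), these sets are nonempty, convex and uniformly bounded.

The graph of $\Gamma$ is closed. Indeed, let $\mu^l\to\mu$, and pass to a subsequence along which the shares $r_a/r$ converge weak-$*$ in $L^\infty$. The limit shares are nonnegative and sum to one. They are supported on the highest bidders under $\mu$, because any other bidder on a query has share zero for all large $l$. The remaining quantities $\xi_a,m_a,\sigma_a,r$ are bounded and continuous in $\mu$. By dominated convergence, $(V,P)$ converges to the element of $\Gamma(\mu)$ given by the limit shares.

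Put $f_a(V,P)=\min(B_a,T_aV_a)-P_a$. Let $\mathrm{Proj}$ be the projection onto the box. By Kakutani's theorem, the correspondence
$$(\mu,(V,P))\ \mapsto\ \{\mathrm{Proj}(\mu+f(V,P))\}\times\Gamma(\mu)$$
has a fixed point. We choose the box so that its multipliers are interior.

Take $\underline\mu$ with $\underline\mu<T_a$ and $\underline\mu\int v_a<B_a$ for all $a$. If $\mu_a=\underline\mu$, then $P_a<\underline\mu V_a$ gives $f_a>0$. This is impossible at a fixed point.

If $\mu_a=\overline\mu$, then $z_a\ge v_a/\max_jv_j$. The coupon payments alone give
$$P_a\ge\overline\mu\,\frac{\varepsilon^2(1-\varepsilon)}{2n}\int_{\text{contested}}\frac{v_a^2}{\max_jv_j}.$$
For large $\overline\mu$, this exceeds $\min(B_a,T_a\int v_a)$. Then $f_a<0$, which is also impossible.

Hence $f=0$ at the fixed point, and Lemma 5.5 gives an equilibrium. ∎

## Appendix B: Proofs for Section 5.3

*Proof of Theorem 5.7.* Consider raising $b_a$ to $\max\{b_a,T_av_a\}$. Existing wins keep their prices, and new wins cost at most $T_av_a$. So the deviation is feasible.

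On a contested query, a strict raise strictly increases $x_a$ unless $M_a=0<b_a$. It follows first that all equilibrium bids are positive almost everywhere, and then that $b_a\ge T_av_a$ almost everywhere. In particular, the highest bid is at least $v^*$.

Next, consider raising $b_a$ to $\max\{b_a,(1-\varepsilon)\hat v_a\}$. Wherever this changes the bid, we have $M_a\ge v^*\ge\hat v_a$. There the advertiser wins more often and still pays nothing. Hence each participant bids at least $(1-\varepsilon)\hat v_a$ almost everywhere. The second-highest bid is therefore at least $(1-\varepsilon)\theta v^*$.

Let $Z$ be the integral of $v^*$ over the queries where $a^*$ is the unique highest bidder. Then $\mathrm{LW}\ge(1-\varepsilon)Z$. On all other queries, two bids are at least $v^*$. Since LW is at least the revenue,
$$\mathrm{LW}\ge(1-\varepsilon)^2\big(\theta Z+\mathrm{OPT}-Z\big).$$
Adding $1-\theta$ times the first bound gives $(2-\theta)\mathrm{LW}\ge(1-\varepsilon)^2\mathrm{OPT}$. ∎

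*Proof of Proposition 5.8.* Let $\zeta=\sqrt\gamma$ and $L=1/(8\zeta)$. Take two groups of queries of unit mass, and let all true targets be 1. The three advertisers have values
$$(1,\ L),\qquad(1/8,\ 0),\qquad(0,\ (1+\zeta)L).$$

Suppose that advertiser 1 is truthful and wins a share $s$ of the second group. The welfare loss is at least $sL\zeta$. So $sL\le\zeta\,\mathrm{OPT}=\zeta+(1+\zeta)/8<1$, and its payoff is at most 2.

Now let it use target $1/4$ on the first group and target $1+2\zeta$ on the second. The groups become separate contested markets. The welfare guarantee gives it shares
$$s_1\ge1-2\gamma\ge\tfrac12,\qquad s_2\ge1-\zeta(1+2\zeta)\ge\tfrac12 .$$
Its value minus its payment is at least $\frac34s_1-2\zeta Ls_2\ge\frac38-\frac14>0$, so its true target is met. Its payoff is at least $L/2=1/(16\zeta)$, which proves the claim. ∎
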